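# Model-Free Eigenvalue Correction for Incomplete Data: The Minimax Rate Is $(\log n)^{-3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue correction repairs an inner product matrix computed from incomplete data by restoring its true spectrum. Existing corrections take that spectrum from a data model or from a second, fully observed data set. We prove that neither is needed. Take any $n$ vectors of norm at most one, in any dimension $d$, and delete each entry independently with a fixed probability $r\in(0,1)$. We give a polynomial-time algorithm that recovers all $n$ eigenvalues of the true inner product matrix with mean absolute error $O((\log n)^{-3/4})$. It assumes nothing about rank, incoherence, conditioning or distribution. We also prove that no estimator has a better rate when $d$ is at least proportional to $n$. The algorithm deletes further entries and extrapolates to missing rate zero. The lower bound rests on the fact that a rotation-invariant function of high degree must involve a constant fraction of the entries of a matrix at once.

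## CCS Concepts

• **Mathematics of computing** → **Nonparametric statistics**; • **Computing methodologies** → *Spectral methods*.

## Keywords

Inner Product Matrix, Incomplete Data, Spectrum Estimation, Minimax Rate

## 1 Introduction

Similarity search, kernel methods and principal component analysis all start from the inner product matrix $S^*=X^\top X$ of a data set $X\in\mathbb R^{d\times n}$. When entries of $X$ are missing, one can form an estimate $S^o$ from the features that each pair of samples shares. If $d$ is comparable to $n$, however, the spectrum of $S^o$ remains distorted however large the data set is.

Yu, Zeng, Mao and Li [20] proposed **eigenvalue correction**, which keeps the eigenvectors of $S^o$ and replaces its eigenvalues by estimates of the true ones. They report large gains in retrieval accuracy. Their replacement values come from one of two sources: **(1) A Data Model:** for i.i.d. entries they use the Marchenko–Pastur law, and related spectral theory also assumes a generative model [10, 13]; or **(2) A Reference Set:** for real data, where they regard a theoretical derivation as out of reach, they copy eigenvalues from a complete sample. Real data rarely fit the first, and the second may not exist.

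A separate line of work, **spectrum estimation**, estimates moments of the spectrum and inverts them [11, 12]. For sampled entries it has two limitations: **(1) Structural Assumptions:** the guarantees of Khetan and Oh [11] depend on incoherence and on the condition number; and **(2) Sensitivity to Outliers:** a few large eigenvalues, which real data usually have, dominate the high moments.

We therefore ask the two questions of [20] with the data model removed:

> **Q1.** *Is there a law, valid for every data matrix, that governs how the spectrum varies with the missing rate?*
> **Q2.** *How accurately can the true spectrum be recovered from the incomplete data alone?*

Our contributions are the following.

• **Model-Free Recovery:** For every data matrix, a smoothed eigenvalue count is, in expectation and up to a negligible error, an analytic function of the missing rate with a uniform bound (Theorem 4). Extrapolating it recovers the spectrum with error $O((\log n)^{-3/4})$, and with error $O(1/\log n)$ if no entry is large (Theorem 6).

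• **Minimax Optimality:** The exponent $3/4$ cannot be improved by any estimator (Theorem 9). It lies strictly between the exponent $1/2$ of Gaussian deconvolution in Wasserstein distance [6] and the exponent $1$ for estimating class sizes in a subsampled population [8].

**Notations.** Features are indexed by $a$ and samples by $j$, and $x_j$ is the $j$-th column of $X$. The eigenvalues of $S^*$ are $\lambda_1^*\ge\dots\ge\lambda_n^*$. For symmetric $A$, $N_A(\lambda)$ is the number of eigenvalues greater than $\lambda$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm.

## 2 Preliminaries

### 2.1 Problem Setting and Main Result

We absorb the usual factor $d^{-1/2}$ into the data and consider
$$\mathcal X_{d,n}=\{X\in\mathbb R^{d\times n}:\ \|x_j\|\le1\text{ for all }j\}.$$
This only fixes the scale. In particular, $\lambda_1^*$ may be as large as $n$. The matrix $X$ is deterministic, and its entries are missing completely at random (MCAR), independently with a known probability $r$. An estimator sees the mask and the observed values, and may randomize. The minimax risk is
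$$R_{d,n}(r)=\inf_{\hat\lambda}\ \sup_{X\in\mathcal X_{d,n}}\ \mathbb E\,\frac1n\sum_{i=1}^n|\hat\lambda_i-\lambda_i^*|.$$
For sorted estimates, the loss is the Wasserstein-1 distance between the two empirical spectral distributions.

**Theorem 1 (Minimax Rate of Eigenvalue Recovery).** *Fix $r\in(0,1)$ and $\gamma\in(0,1]$. There are positive constants $c(r,\gamma)$ and $C(r)$ such that, for all large $n$ and all $d\ge\gamma n$,*
$$\frac{c(r,\gamma)}{(\log n)^{3/4}}\le R_{d,n}(r)\le\frac{C(r)}{(\log n)^{3/4}}.$$
*The upper bound holds for every $d\ge1$ and is attained in polynomial time.*

Theorem 1 combines Theorems 6 and 9.

### 2.2 Existing Methods' Limitations

Besides [11, 20], three kinds of results come closest.

**(1) Entrywise Guarantees.** Yu and Ma [21] determine the minimax error per entry of cosine matrices under erasures. For evenly spread vectors and fixed $r$, it implies eigenvalue error $O(\sqrt{n/d})$, which does not vanish when $d\asymp n$.

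**(2) Outlier Guarantees.** Sampling algorithms for bounded symmetric $n\times n$ matrices approximate eigenvalues to within $\varepsilon n$ [3, 19]. For fixed $\varepsilon$ this locates the outliers, but not the bulk, which has size $O(\sqrt n)$.

**(3) Categorical Data.** If every $x_j$ is a standard basis vector, the nonzero eigenvalues of $S^*$ are class sizes. Jana, Polyanskiy and Wu [8] estimate their histogram from a subsample at the optimal total variation rate $1/\log n$. They use analytic continuation, as does earlier work on population recovery [16]. Their argument relies on $XX^\top$ being diagonal.

## 3 Eigenvalue Estimation for Arbitrary Data

Adding noise and extrapolating back is the SIMEX idea of Cook and Stefanski [5]. We need a spectral statistic for which this is valid on every matrix. We define one in Section 3.1, study it under missingness in Section 3.2, and give the algorithm in Section 3.3.

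Put $k=\log n$ and $q=1-\sqrt r$. We treat two settings together:

- the **general setting**, with $\tau=k^{-1/4}$ and any $X\in\mathcal X_{d,n}$;
- the **flat setting**, with $\tau=k^{-1/2}$ and any $X\in\mathcal X_{d,n}$ such that all $|x_{aj}|\le\tau$.

An entry is *large* if $|x_{aj}|>\tau$ and *small* otherwise. Set
$$\beta=\tau\sqrt k,\qquad T=c_0k/\beta,$$
where the constant $c_0>0$ is chosen later. Thus $T=c_0k^{3/4}$ in the general setting and $T=c_0k$ in the flat setting.

### 3.1 Eigenvalue Counts of Complete Data

Let $\psi$ be the probability density proportional to $e^{-x^2}(\sin(Tx)/(Tx))^4$, and let $g'(x)=(1+x)\psi(x)$. Given a threshold $\lambda\ge0$ and a nonnegative diagonal $d\times d$ matrix $\hat L$, put $W=(1+\lambda)I+\hat L$. For $Y\in\mathbb R^{d\times n}$ define
$$M(Y)=\begin{pmatrix}-\lambda W^{-1}&W^{-1/2}Y\\ Y^\top W^{-1/2}&-I_n\end{pmatrix},\qquad F_\lambda(Y)=\operatorname{tr}g(M(Y))-\operatorname{tr}g(M(0)).\tag{1}$$

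By Sylvester's law of inertia, $M(X)$ has exactly $N_{S^*}(\lambda)$ positive eigenvalues, whatever $\hat L$ is. So we can use $\hat L$ to scale down heavily used features without changing the count.

**Lemma 2 (Smoothing Error).** *If $n\ge3$ and $T\ge\sqrt{\log n}$, then for every $X\in\mathcal X_{d,n}$,*
$$\int_0^n|F_\lambda(X)-N_{S^*}(\lambda)|\,d\lambda\le C\,\frac{n+\operatorname{tr}\hat L}{T}.$$

### 3.2 Eigenvalue Counts of Incomplete Data

Assign each observed entry to $B'$ only, to $B''$ only, or to both, with probabilities proportional to $q(1-q)$, $q(1-q)$ and $q^2$. Since $(1-q)^2=r$, this produces two independent Bernoulli($q$) masks. From now on $\hat L$ has diagonal entries
$$\hat L_a=\frac1q\sum_jB'_{aj}\min(x_{aj}^2,\tau^2).\tag{2}$$
For $u\in(0,1]$, let $b$ be a Bernoulli($u$) mask independent of $B'$, and put
$$X^{(u)}_{aj}=\begin{cases}b_{aj}x_{aj}/u,&x_{aj}\text{ small},\\ b_{aj}x_{aj},&x_{aj}\text{ large},\end{cases}\qquad\Phi_\lambda(u)=\mathbb E\,F_\lambda(X^{(u)}).\tag{3}$$
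The expectation is over both $b$ and $B'$. For $u\le q$, we can generate $X^{(u)}$ by keeping each entry of $B''$ with probability $u/q$. Our target is $\Phi_\lambda(1)$, because $X^{(1)}=X$. Write $J=[q/2,1]$.

**Lemma 3 (Concentration).** *For $u\in J$ and $T\ge1$, the standard deviation of $F_\lambda(X^{(u)})$ is at most $C(r)\,T\sqrt n/(1+\lambda)$.*

Fix an open lens $\mathcal D\subset\mathbb C$, bounded by two circular arcs and symmetric about the real axis, with vertices $q/4$ and $1+q/64$. Take it thin enough that
$$q/4\le|u|\le2,\qquad|u|+|1-u|\le e^{q/16}\qquad(u\in\mathcal D).\tag{4}$$
The lens contains $J$ and depends only on $r$. The next theorem answers Q1.

**Theorem 4 (Analytic Dependence on the Missing Rate).** *For every $\varepsilon\in(0,1]$ there are $c_0>0$ and $n_0$, depending only on $r$ and $\varepsilon$, such that the following holds in both settings for $n\ge n_0$. For every $d$, $X$ and $\lambda\ge0$, there is a holomorphic function $\tilde\Phi_\lambda$ on $\mathcal D$ with*
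$$\sup_{\mathcal D}|\tilde\Phi_\lambda|\le\frac{n^{1+\varepsilon}}{1+\lambda},\qquad\sup_J|\Phi_\lambda-\tilde\Phi_\lambda|\le\frac{n^{-1}}{1+\lambda}.$$

The content of the theorem is the first bound: leaving the real axis costs only a factor $n^\varepsilon$, uniformly over all data.

### 3.3 Proposed Eigenvalue Correction Strategy

Let $\chi$ be the conformal map from $\mathcal D$ onto the unit disc with $\chi(1)=0$ and $\chi'(1)>0$. It is a composition of two Möbius maps and a power. Let $z_0,\dots,z_K$ be equally spaced in the real interval $\chi([q/2,q])$, endpoints included. Define
$$\mathsf B(z)=\prod_{i=0}^K\frac{z-z_i}{1-z_iz},\qquad u_i=\chi^{-1}(z_i),\qquad w_i=-\frac{\mathsf B(0)}{z_i\mathsf B'(z_i)}.\tag{5}$$

**Lemma 5 (Stable Extrapolation).** *There are $\varrho<1$ and $C_*>1$, depending only on $r$, such that for all $K\ge1$ and all bounded holomorphic $f$ on $\mathcal D$,*
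$$\sum_i|w_i|\le C_*^K,\qquad\Big|f(1)-\sum_iw_if(u_i)\Big|\le\varrho^{K+1}\sup_{\mathcal D}|f|.$$

We take $K=\lfloor k/(4\log C_*)\rfloor$ and $\varepsilon=\min\{1,\log(1/\varrho)/(8\log C_*)\}$, and obtain $c_0$ from Theorem 4.

---

**Algorithm 1 Eigenvalue Correction for Arbitrary Data**

**Input:** the incomplete data and the missing rate $r$.
**Output:** estimates $\hat\lambda_1\ge\dots\ge\hat\lambda_n$.

1. Split the mask into $B'$ and $B''$, and compute $\hat L$ by Eq. (2).
2. Generate $X^{(u_0)},\dots,X^{(u_K)}$ from $B''$ by Eqs. (3) and (5).
3. Draw $U$ uniformly from $[0,1]$, and put $t_l=(l+U)/n$ for $0\le l<n^2$.
4. At each $\lambda=t_l$, compute $\hat N(\lambda)=\sum_iw_iF_\lambda(X^{(u_i)})$.
5. **Return** $\hat\lambda_i=\frac1n\sum_l\min\{1,(\hat N(t_l)-i+1)_+\}$ for $1\le i\le n$.

---

The algorithm uses $O(n^2\log n)$ eigendecompositions of size $n+d$.

**Theorem 6 (Error Bound of Eigenvalue Estimation).** *For all $n\ge n_0(r)$ and all $d$, the expected loss of Algorithm 1 is at most $C(r)(\log n)^{-3/4}$ in the general setting, and at most $C(r)/\log n$ in the flat setting.*

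The flat setting includes every data set whose raw features lie in $[-1,1]$, such as images, once it is scaled by $d^{-1/2}$ and $d\ge\log n$.

## 4 Optimality Analysis

Consider an $m\times m$ block with entries of size $m^{-1/2}$. Changing one entry typically moves each singular value by about $m^{-3/2}$. We construct two ensembles whose spectra differ at this scale, but which can be told apart only by seeing order $m^2$ entries jointly. Random deletion then hides the difference up to probability $e^{-cm^2}$. Taking $m^2\asymp\log n$ gives the rate.

### 4.1 Invariant Functions Involve Many Entries

Let $G$ be a real antisymmetric $2m\times2m$ matrix. Its *coordinates* are the $D=m(2m-1)$ entries $G_e$ above the diagonal, and we equip them with standard Gaussian measure. A function is *invariant* if it is unchanged by $G\mapsto UGU^\top$ for all orthogonal $U$. Let $\Pi_t$ be the $L^2$ projection onto the closed span of the functions of at most $t$ coordinates.

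**Lemma 7 (High Degree Forces Many Coordinates).** *There are absolute constants $\epsilon,c,C>0$ such that, for all large $m$, every invariant $H\in L^2$ orthogonal to all polynomials of degree at most $4D$ satisfies*
$$\|\Pi_{\epsilon D}H\|_2\le Ce^{-cm}\|H\|_2.$$

Invariance is essential, since a polynomial in one coordinate can have any degree.

### 4.2 Indistinguishable Spectra

Write the eigenvalues of $G$ as $\pm\mathrm is_1,\dots,\pm\mathrm is_m$, and let $f(G)=\frac1m\sum_i\cos(7ms_i)$.

**Theorem 8 (Two Hard Ensembles).** *There are absolute constants $\alpha,c,C_0>0$ such that, for all large $m$, there are distributions $P_+,P_-$ of $G$ with these properties.*

1. *Under both, all columns have norm at most $C_0\sqrt m$ almost surely, and $\|G\|\le C_0\sqrt m$ with probability $1-o(1)$.*
2. *$\mathbb E_+f-\mathbb E_-f\ge\alpha/3$.*
3. *If each coordinate is revealed independently with probability $p$, the two laws of the observation are at total variation distance at most $(3/\alpha)2^mp^{cm^2}$.*

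We obtain $P_\pm$ as the positive and negative parts of a function orthogonal to all functions of few coordinates. That last step is the standard duality behind bounded indistinguishability [4].

**Theorem 9 (Lower Bound of Eigenvalue Estimation).** *For $r\in(0,1)$, $\gamma\in(0,1]$, all large $n$ and all $d\ge\gamma n$, we have $R_{d,n}(r)\ge c(r,\gamma)(\log n)^{-3/4}$.*

## 5 Extension

### 5.1 Extension to Inner Product Matrices

Let $V$ contain the ordered eigenvectors of $S^o$. Eigenvalue replacement with perfect knowledge of the spectrum would return $S^{\rm ideal}=V\operatorname{Diag}(\lambda^*)V^\top$. By Theorem 6, $\hat S=V\operatorname{Diag}(\hat\lambda)V^\top$ satisfies
$$\mathbb E\,\tfrac1n\|\hat S-S^{\rm ideal}\|_*\le C(r)(\log n)^{-3/4}$$
for every data set, with no reference sample. This does not assert that the eigenvectors of $S^*$ are recovered. The same bound holds simultaneously for all normalized 1-Lipschitz spectral sums, and for the whole explained-variance curve $j\mapsto\frac1n\sum_{i\le j}\lambda_i^*$.

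### 5.2 Extension on Missing Mechanism

Suppose entries are observed independently with known probabilities $\pi_{aj}(x_{aj})\ge1-r$, which may depend on the values. Keeping each observed entry with probability $(1-r)/\pi_{aj}(x_{aj})$ gives exactly MCAR data. So Theorem 6 also covers these mechanisms.

## 6 Conclusion

At any fixed missing rate, the spectrum of an inner product matrix can be recovered from the incomplete data alone, and the optimal error is of order $(\log n)^{-3/4}$. This slow rate also shows that a data model or side information is necessary for polynomial accuracy. The results are theoretical, and we have not optimized the constants. The dependence on $r$ as $r\to1$ and a matching lower bound in the flat setting remain open.

## References

[1] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

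[2] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

[3] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647.

[4] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[5] J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

[6] J. Dedecker, B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 2013.

[7] I. Dumitriu, P. Forrester. Tridiagonal realization of the antisymmetric Gaussian β-ensemble. *J. Math. Phys.*, 2010.

[8] S. Jana, Y. Polyanskiy, Y. Wu. Extrapolating the profile of a finite population. *COLT*, 2020.

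[9] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[10] K. Jurczak, A. Rohde. Spectral analysis of high-dimensional sample covariance matrices with missing observations. *Bernoulli*, 2017.

[11] A. Khetan, S. Oh. Spectrum estimation from a few entries. *JMLR*, 2019.

[12] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[13] H. Li, G. Pan, Y. Yin, W. Zhou. Spectral analysis of Gram matrices with missing at random observations. arXiv:2609.02024.

[14] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[15] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.

[16] Y. Polyanskiy, A. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[17] Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.

[18] B. Simon. Spectral averaging and the Krein spectral shift. *Proc. AMS*, 1998.

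[19] W. Swartworth, D. Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227.

[20] F. Yu, Y. Zeng, J. Mao, W. Li. A theory-driven approach to inner product matrix estimation for incomplete data: An eigenvalue perspective. *The Web Conference*, 2025.

[21] R. Yu, C. Ma. Order-optimal cosine similarity matrix calibration. arXiv:2612.09837.

## A Proof

Unnamed constants $c,C$ depend at most on $r$ in A.1–A.5, and are absolute in A.6–A.8. We use these standard facts.

**(F1)** [15] For symmetric $A,A'$, $\int_{\mathbb R}|N_A-N_{A'}|\le\|A-A'\|_*$.

**(F2)** Let the $d\times n$ matrix $Z$ have independent centered entries with $|Z_{aj}|\le\sigma_{aj}$. Let $\sigma$ be the largest Euclidean norm of a row or column of $(\sigma_{aj})$. For $K\ge1$,
$$(\mathbb E\|Z\|^K)^{1/K}\le C\big(\sigma+\max\sigma_{aj}\sqrt{\log n+K}\big).$$
For Gaussian entries this is [1, Theorem 3.1] together with Gaussian concentration. Bounded entries follow by symmetrization and contraction.

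**(F3)** [9] A polynomial $P$ of degree $l$ in Gaussian variables satisfies $\|P\|_4\le3^{l/2}\|P\|_2$.

**(F4)** [7] For Gaussian $G$ as in Section 4.1, the vector $s$, with random signs and order, has density $\Delta(s)^2$ relative to the standard Gaussian measure on $\mathbb R^m$, where $\Delta\propto\prod_{i<j}(s_i^2-s_j^2)$. Also, by a net argument, $\mathbb P(\|G\|>\kappa\sqrt m)\le e^{-m}$ for an absolute $\kappa$.

**(F5)** [14] For $m\ge2$, a function on $SO(2m)$ that is 1-Lipschitz in Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-cmt^2}$.

### A.1 Proof of Lemma 2

From the definition of $\psi$, for $T\ge1$ and real $x,y$,
$$\psi(x)\le CTe^{-x^2}\min(1,|Tx|^{-4}),\qquad|\psi(x+\mathrm iy)|\le CTe^{-x^2+y^2+4T|y|}.\tag{A.1}$$

**An identity.** Let $\tilde y_j=(W^{-1/2}y_j,0)\in\mathbb R^{d+n}$. Given a set $\mathcal C$ of columns, let $Y_\theta$ be $Y$ with those columns multiplied by $\theta$, and put $M=M(Y_\theta)$. Then
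$$\frac{d}{d\theta}\operatorname{tr}g(M)=2\sum_{j\in\mathcal C}\tilde y_j^\top\psi(M)(I+M)e_{d+j},$$
and $(I+M)e_{d+j}=\theta\tilde y_j$ for $j\in\mathcal C$. Hence
$$F_\lambda(Y)-F_\lambda(Y_0)=\int_0^12\theta\sum_{j\in\mathcal C}\tilde y_j^\top\psi(M(Y_\theta))\tilde y_j\,d\theta.\tag{A.2}$$
This is a form of Birman–Solomyak spectral averaging; see [18].

Put $\Xi_\lambda=N_{M(X)}-N_{M(0)}$, so that
$$F_\lambda(X)=\int\psi(\xi)(1+\xi)\Xi_\lambda(\xi)\,d\xi.$$
This formula and (A.2) hold with any continuous function in place of $\psi$. Comparing them when $\mathcal C$ contains all columns shows that $(1+\xi)\Xi_\lambda(\xi)\,d\xi$ is a positive measure. Its mass is $\|W^{-1/2}X\|_F^2\le n/(1+\lambda)$.

**The range $|\xi|\le1/2$.** Put $s=\xi/(1+\xi)$. The matrix $M(X)-\xi I$ is congruent to
$$\begin{pmatrix}-\lambda I-\xi W&X\\X^\top&-(1+\xi)I\end{pmatrix}.$$
Take the Schur complement of its negative definite lower block and divide by $1+\xi$. Doing the same for $M(0)$ gives
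$$\Xi_\lambda(\xi)=N_{(1+\xi)^{-2}XX^\top-s\hat L}(\lambda+s)-N_{-s\hat L}(\lambda+s).$$
Let $N_\circ=N_{XX^\top}-N_{0}$, where $0$ is the $d\times d$ zero matrix. This function equals $N_{S^*}$ on $[0,\infty)$, vanishes elsewhere, and has total variation at most $2n$. By (F1), the $L^1(d\lambda)$ distance from $\Xi_\lambda(\xi)$ to $N_\circ(\lambda+s)$ is at most $6|\xi|n+2|s|\operatorname{tr}\hat L$. Removing the shift $s$ costs at most $2n|s|$. Therefore
$$\int_0^n|\Xi_\lambda(\xi)-N_{S^*}(\lambda)|\,d\lambda\le C|\xi|(n+\operatorname{tr}\hat L).\tag{A.3}$$

**Conclusion.** Since $\psi$ is even, $\int_{|\xi|\le1/2}(1+\xi)\psi=1-O(T^{-3})$. Also $\psi(\xi)\le CT^{-3}$ for $|\xi|>1/2$. So
$$|F_\lambda(X)-N_{S^*}(\lambda)|\le\frac32\int_{|\xi|\le1/2}\psi(\xi)\,|\Xi_\lambda(\xi)-N_{S^*}(\lambda)|\,d\xi+\frac C{T^3}\Big(N_{S^*}(\lambda)+\frac n{1+\lambda}\Big).$$
Integrate over $\lambda\in[0,n]$, using (A.3), $\int|\xi|\psi\le C/T$, $\int_0^nN_{S^*}\le n$ and $\log n\le T^2$. □

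### A.2 Proof of Lemma 3

The statistic depends on the $n$ independent columns of the pair $(b,B')$. By (A.2) with $\mathcal C=\{j\}$, changing column $j$ of $b$ changes it by at most $CT/(1+\lambda)$.

Changing column $j$ of $B'$ changes the diagonal of $W$ by at most $1/q$ in $\ell_1$. For any $Y$,
$$\frac{\partial}{\partial W_a}\operatorname{tr}g(M)=-\frac{(Mg'(M))_{aa}}{W_a}.$$
By (A.1), $|xg'(x)|\le C$, and $W_a\ge1+\lambda$. So this change is at most $C/(1+\lambda)$. The Efron–Stein inequality completes the proof. □

### A.3 Proof of Theorem 4

**Step 1: Reduction to resolvents.** Let $\eta=A\beta$, where $A=A(r,\varepsilon)\ge1$ is chosen in Step 3. Put $c_0=\varepsilon/(16A)$, so that $4T\eta=\varepsilon k/4$.

Apply (A.2) to all columns, and write $\psi(M)$ as a Cauchy integral over the two lines $\operatorname{Im}\zeta=\pm\eta$. By (A.1) and $\eta^2\le A^2\sqrt k$, the integral of $|\psi|$ over these lines is at most $n^{\varepsilon/2}$ for large $n$. The part with $|\operatorname{Re}\zeta|>k$ contributes at most $n^{-10}$ to that integral.

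Fix $j$, $\theta\in[0,1]$, and $\zeta$ on the lines with $|\operatorname{Re}\zeta|\le k$. For $Y=X^{(u)}$ put
$$h=(1+\lambda)\,\tilde y_j^\top(M(\theta Y)-\zeta)^{-1}\tilde y_j.$$
For $u\in J$ we have $(1+\lambda)\|\tilde y_j\|^2\le4/q^2$, so $|h|\le4/q^2$. We will construct a holomorphic $\tilde\varphi$ on $\mathcal D$, continuous in $(\theta,\zeta)$, with
$$\sup_{\mathcal D}|\tilde\varphi|\le Cn^{\varepsilon/4},\qquad\sup_{u\in J}|\mathbb Eh-\tilde\varphi(u)|\le Cn^{-3}.\tag{A.4}$$
The theorem follows by substituting $\tilde\varphi$ for $\mathbb Eh$ in the truncated integral and summing over $j$.

**Step 2: Underestimated rows.** Let $L_a=\mathbb E\hat L_a$, so that $\sum_aL_a\le n$. Row $a$ has $m_a\le L_a/\tau^2$ large entries, and the squares of its small entries sum to at most $L_a$.

Call the row *bad* if $L_a>1$ and $\hat L_a<L_a/2$, and *good* otherwise. A good row has $L_a\le2W_a$. Since $q\hat L_a/\tau^2$ is a sum of independent $[0,1]$-valued variables, Chernoff's bound gives
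$$p_a:=\mathbb P(a\text{ is bad})\le\exp(-qL_a/(8\tau^2)).\tag{A.5}$$
Let $C_1=32/q$. With probability at least $1-n^{-3}$, no row with $L_a>C_1\beta^2$ is bad. We condition on this event. The rows of $B'$ remain independent, $\mathbb Eh$ changes by $O(n^{-3})$, and every row now has $L_a\le C_1\beta^2W_a$.

Let $\varphi(u,v)$ be the mean of $h$ when large entries of bad rows are kept with probability $v$, and all other entries follow Eq. (3) with parameter $u$. This is a polynomial in $v$, and $\mathbb Eh=\varphi(u,u)+O(n^{-3})$.

**Step 3: Dependence on $u$.** Let $u\in J$, $v\in[0,1]$ and $1\le K_1\le k$. Condition on $B'$ and on the large entries of $Y$ in bad rows. Let $\bar Y$ agree with $Y$ at those entries and with $X$ elsewhere, and put $Z=Y-\bar Y$. We claim that
$$(\mathbb E\|W^{-1/2}Z\|^{K_1})^{1/K_1}\le C_2\beta.\tag{A.6}$$
We split by entry size, as in the proof of Seginer's bound [17] given in [1].

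At the small entries, $Z$ has independent centered entries bounded by $(2/q)|x_{aj}|$. By (F2), their contribution is at most $C(\beta+\tau\sqrt k)=2C\beta$.

Large entries occur only in the general setting, where $\tau^{-2}=\beta^2$. Their part $Z'$ of $Z$ lies in good rows and has columns of norm at most one. For a unit vector $z$, Cauchy–Schwarz in each column gives
$$\|Z'^\top W^{-1/2}z\|^2\le\sum_{a\text{ good}}\frac{m_a}{W_a}z_a^2\le\frac2{\tau^2}=2\beta^2.$$
This proves (A.6).

Write $R=(M(\theta Y)-\zeta)^{-1}$, $R_0=(M(\theta\bar Y)-\zeta)^{-1}$ and $E=M(\theta Y)-M(\theta\bar Y)$. Then $\|E\|\le\|W^{-1/2}Z\|$, both resolvents have norm at most $1/\eta$, and
$$R=\sum_{i<K_1}(-R_0E)^iR_0+(-R_0E)^{K_1}R.$$
So $h$ is a polynomial of degree at most $K_1+1$ in the remaining random entries of $Y$, plus an error of mean absolute value at most $C(C_2/A)^{K_1}$. The coefficients do not depend on $u$.

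For $l\ge1$, the moment $\mathbb EY_{aj}^l$ is $x_{aj}^lu^{1-l}$ at a small entry and $x_{aj}^lu$ at a large one. Averaging over the conditioning, $\varphi(\cdot,v)$ is within $C(C_2/A)^{K_1}$, uniformly on $J$, of a function in
$$\mathcal L=\operatorname{span}\{u^l:|l|\le K_1+1\}.$$

Take $2K_1+3$ equally spaced points $t_i$ spanning $J$, and put
$$\ell_i(u)=(t_i/u)^{K_1+1}\prod_{l\ne i}\frac{u-t_l}{t_i-t_l}.$$
Interpolation with these functions reproduces $\mathcal L$. For $K+1$ equally spaced points spanning an interval of length $\Lambda$,
$$\prod_{l\ne i}|t_i-t_l|=(\Lambda/K)^K\,i!\,(K-i)!\ge(\Lambda/2e)^K.\tag{A.7}$$
Together with Eq. (4), this gives $\sum_i|\ell_i|\le C_3^{K_1}$ on $\mathcal D$, for some $C_3=C_3(r)\ge e$. Define
$$\tilde\varphi(u)=\sum_i\ell_i(u)\,\varphi(t_i,u).$$
It is holomorphic on $\mathcal D$. For $u\in J$, applying the approximation above with $v=u$ gives
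$$|\varphi(u,u)-\tilde\varphi(u)|\le C(C_2C_3/A)^{K_1}.$$
Choose $K_1=\lfloor\varepsilon k/(4\log C_3)\rfloor$, so that $C_3^{K_1}\le n^{\varepsilon/4}$. Then choose the constant $A$ so that $(C_2C_3/A)^{K_1}\le n^{-3}$ for large $n$. This is possible because $C_2$ and $C_3$ do not depend on $A$. To obtain (A.4), it remains to show that
$$|\varphi(t,v)|\le C\qquad(t\in J,\ v\in\mathcal D).\tag{A.8}$$

**Step 4: Dependence on $v$.** In the flat setting $\varphi$ does not depend on $v$, so (A.8) is immediate. Consider the general setting.

Only rows in $\mathcal R=\{a:1<L_a\le C_1\sqrt k\}$ can be bad. Sample and fix the following, none of whose laws involves $v$:

- a Bernoulli($t$) mask of the whole matrix;
- for each row, a value of $\hat L_a$ drawn conditionally on the row being good;
- for each $a\in\mathcal R$, a second value drawn conditionally on the row being bad.

What remains is an independent state $\omega_a\in\Omega_a=\{*\}\cup\{0,1\}^{m_a}$ for each $a\in\mathcal R$. State $*$ means the row is good. State $b\in\{0,1\}^{m_a}$ means it is bad and its large entries are masked by $b$. The weights are
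$$\mu_a(*)=1-p_a,\qquad\mu_a(b)=p_av^{|b|}(1-v)^{m_a-|b|}.$$
They sum to one for all complex $v$. By Eq. (4) and (A.5), for $v\in\mathcal D$,
$$\sum_b|\mu_a(b)|\le p_ae^{qm_a/16}\le e^{-qL_a/(16\tau^2)}\le e^{-q\sqrt k/16}=:\delta^2.$$
It suffices to bound $\Sigma=\sum_\omega h(\omega)\prod_a\mu_a(\omega_a)$ by a constant.

Let $\mathcal W=\operatorname{Diag}(W/(1+\lambda),I_n)\succeq I$, and put
$$\mathcal A=\mathcal W^{1/2}(M(\theta Y)-\zeta)\mathcal W^{1/2}=\begin{pmatrix}-\frac{\lambda I+\zeta W}{1+\lambda}&\frac{\theta Y}{\sqrt{1+\lambda}}\\[2pt]\frac{\theta Y^\top}{\sqrt{1+\lambda}}&-(1+\zeta)I\end{pmatrix}.$$
Then $\|\mathcal A^{-1}\|\le1$ and $h=y^\top\mathcal A^{-1}y$, where $y=(y_j,0)$. We can write $\mathcal A(\omega)=\mathcal A_*+\sum_{a\in\mathcal R}\mathcal A_a(\omega_a)$ with $\mathcal A_a(*)=0$. Here $\mathcal A_a$ is supported on the rows and columns indexed by
$$I_a=\{a\}\cup\{d+j':x_{aj'}\text{ is large}\}.$$
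Each index lies in at most $\tau^{-2}=\sqrt k$ of these sets. Also $\|\mathcal A_a\|\le|\zeta|L_a/q+\sqrt{m_a}\le Ck^{3/2}$.

We now absorb the complex weights into a similarity transformation. Let $\phi_a\in\mathbb C^{\Omega_a}$ be an entrywise square root of $\mu_a$, positive at $*$, and let $e_*$ be the basis vector of state $*$. Transposes below involve no complex conjugation. We have $\phi_a^\top\phi_a=1$ and $\|\phi_a-e_*\|\le2\delta$. The matrix
$$V_a=\phi_ae_*^\top+(I-\phi_a\phi_a^\top)(I-e_*e_*^\top)$$
satisfies $V_ae_*=\phi_a$, $\phi_a^\top V_a=e_*^\top$ and $\|V_a-I\|\le C\delta$.

On $\mathcal K=\bigotimes_a\mathbb C^{\Omega_a}$, put $\mathbf V=\bigotimes V_a$, $\boldsymbol\phi=\bigotimes\phi_a$ and $\mathbf e=\bigotimes e_*$. Let $\mathbf A=\bigoplus_\omega\mathcal A(\omega)$ act on $\mathbb C^{d+n}\otimes\mathcal K$, and let $\mathbf y=\bigoplus_\omega y(\omega)$ map $\mathcal K$ into that space. Use a hat for conjugation by $\mathbf V$ on the factor $\mathcal K$, as in $\hat{\mathbf A}=\mathbf V^{-1}\mathbf A\mathbf V$. Then
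$$\Sigma=\boldsymbol\phi^\top\mathbf y^\top\mathbf A^{-1}\mathbf y\,\boldsymbol\phi=\mathbf e^\top\,\widehat{\mathbf y^\top}\,\hat{\mathbf A}^{-1}\,\hat{\mathbf y}\,\mathbf e.$$

The $a$-th component of $\mathbf y$ acts on at most one tensor factor and has norm at most $(2/q)|x_{aj}|$. For large $n$, conjugation at most doubles that norm. Hence $\hat{\mathbf y}$ and $\widehat{\mathbf y^\top}$ have norm at most $4/q$.

Likewise $\mathcal A_a$ acts on only one factor of $\mathcal K$. So $\hat{\mathbf A}-\mathbf A=\sum_aE_a$, where $\|E_a\|\le C\delta k^{3/2}$ and $E_a=P_aE_aP_a$ for the coordinate projection $P_a$ onto $I_a$. For unit vectors $z,z'$,
$$\Big|\sum_a\langle z,E_az'\rangle\Big|\le C\delta k^{3/2}\sum_a\|P_az\|\,\|P_az'\|\le C\delta k^2\le\tfrac12$$
once $n$ is large. Since $\|\mathbf A^{-1}\|\le1$, we get $\|\hat{\mathbf A}^{-1}\|\le2$. Thus $|\Sigma|\le32/q^2$, which proves (A.8). □

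### A.4 Proof of Lemma 5

Write $\chi([q/2,q])=[-\varrho,-\varrho']$ with $0<\varrho'<\varrho<1$. For a centered circle of radius close to one, the residue theorem gives
$$\frac1{2\pi\mathrm i}\oint\frac{\mathsf B(0)\,f(\chi^{-1}(z))}{z\,\mathsf B(z)}\,dz=f(1)-\sum_iw_if(u_i).$$
Let the radius tend to one. Since $|\mathsf B|=1$ on the unit circle and $|\mathsf B(0)|\le\varrho^{K+1}$, the error bound follows.

Moreover $|\mathsf B(0)/z_i|\le1$ and $|\mathsf B'(z_i)|\ge\prod_{l\ne i}|z_i-z_l|$. By (A.7), we may take $C_*=4e/(\varrho-\varrho')$. □

### A.5 Proof of Theorem 6

Our choices give $\sum|w_i|\le n^{1/4}$ and $\varrho^{K+1}\le n^{-2\varepsilon}$. Apply Lemma 5 to $\tilde\Phi_\lambda$, and use Theorem 4 and Lemma 3:
$$\mathbb E|\hat N(\lambda)-\Phi_\lambda(1)|\le\frac{CTn^{3/4}+n^{1-\varepsilon}+(1+n^{1/4})n^{-1}}{1+\lambda}.$$
The integral of the right side over $[0,n]$ is $o(n/T)$. Since $\mathbb E\operatorname{tr}\hat L\le n$, Lemma 2 now gives
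$$\int_0^n\mathbb E|\hat N(\lambda)-N_{S^*}(\lambda)|\,d\lambda\le Cn/T.$$
If Step 5 of the algorithm used $N_{S^*}$ in place of $\hat N$, it would return each $\lambda_i^*\in[0,n]$ to within $1/n$. The map $x\mapsto(\min\{1,(x-i+1)_+\})_{i\le n}$ is 1-Lipschitz from $\mathbb R$ to $\ell_1$. Averaging over $U$, we obtain $\mathbb E\sum_i|\hat\lambda_i-\lambda_i^*|\le1+Cn/T$. □

### A.6 Proof of Lemma 7

Normalize $\|H\|_2=1$, and let $c_\nu$, $\nu\in\mathbb N_0^D$, be its coefficients in the orthonormal Hermite basis. They vanish for $|\nu|\le4D$, and
$$\|\Pi_{\epsilon D}H\|_2^2=\sum_{|\operatorname{supp}\nu|\le\epsilon D}|c_\nu|^2.$$

The Bargmann transform [2] of $H$ is
$$\tilde H(z)=\mathbb E\big[H(G)e^{\sum_e(z_eG_e-z_e^2/2)}\big]=\sum_\nu\frac{c_\nu z^\nu}{\sqrt{\nu!}}.$$
Draw $z\in\mathbb C^D$ from the probability density $\pi^{-D}|\tilde H(z)|^2e^{-\|z\|^2}$, and view it as a complex antisymmetric matrix $Z$. Conjugation by an orthogonal $U$ is an orthogonal map of the coordinates. So by the first formula, $UZU^\top$ has the same law as $Z$.

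Let $\rho(z)=\max_{|S|\le\epsilon D}\|z_S\|$. We bound the probability of $\mathcal E=\{\rho(z)^2\ge\|z\|^2/2\}$ in two ways.

**From below.** Integrate out the phases of the $z_e$. This shows that $(|z_e|^2)_e$ can be generated by drawing $\nu$ with probability $|c_\nu|^2$, and then independent Gamma($\nu_e+1$) variables. Given $\nu$, the fraction of $\|z\|^2$ outside $\operatorname{supp}\nu$ has mean at most $D/(D+|\nu|)\le1/5$. By Markov's inequality,
$$\mathbb P(\mathcal E)\ge\tfrac12\|\Pi_{\epsilon D}H\|_2^2.$$

**From above.** Fix $Z$ with $\|z\|=1$. Let $U$ be Haar on $SO(2m)$, and let $z^U$ be the coordinates of $UZU^\top$. Given the first row $U_1$ of $U$, the second row $U_2$ is uniform on the unit sphere of $U_1^\perp$. Hence
$$\mathbb E|U_1^\top ZU_2|^4\le Cm^{-2}\,\mathbb E\|Z^\top U_1\|^4\le Cm^{-4}.$$
By Hölder's inequality, $\mathbb E\rho(z^U)\le(\epsilon D)^{1/4}(CDm^{-4})^{1/4}\le1/2$ for a small absolute $\epsilon$. The map $U\mapsto\rho(z^U)$ is 2-Lipschitz, so (F5) gives $\mathbb P(\rho(z^U)\ge1/\sqrt2)\le e^{-cm}$. By invariance of the law of $Z$, $\mathbb P(\mathcal E)\le e^{-cm}$. □

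### A.7 Proof of Theorem 8

Expectations without a subscript are Gaussian, and $o(1)$ refers to $m\to\infty$.

**Step 1: Oscillations have high degree.** We claim that for every invariant polynomial $P$ of degree at most $4D$ and every $\xi\in\mathbb Z^m\setminus\{0\}$,
$$|\mathbb E[P\,e^{7m\mathrm i\,\xi\cdot s}]|\le e^{-m^2}\|P\|_2.\tag{A.9}$$
Evaluating $P$ at the block-diagonal normal form of $G$ makes it a polynomial in $s$ of degree at most $4D$. By (F4), the expectation is the standard Gaussian integral of $P\Delta^2e^{\mathrm i\vartheta\cdot s}$, where $\vartheta=7m\xi$.

The polynomial $P\Delta^2$ has degree at most $10m^2$. By (F3), its norm under the standard Gaussian measure is at most $\|P\Delta\|_4\|\Delta\|_4\le3^{5m^2}\|P\|_2$. The projection of $e^{\mathrm i\vartheta\cdot s}$ onto polynomials of that degree has squared norm
$$\sum_{l\le10m^2}e^{-\|\vartheta\|^2}\frac{\|\vartheta\|^{2l}}{l!}\le2^{10m^2}e^{-\|\vartheta\|^2/2}.$$
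Since $6^{5m^2}e^{-49m^2/4}\le e^{-m^2}$, (A.9) follows.

**Step 2: An approximate solution.** Let
$$h(G)=\prod_{i=1}^m\big(1+\alpha\cos(7ms_i)\big)-1.$$
This function is invariant, and $|h|\le(1+\alpha)^m$. Choose an absolute $\alpha\in(0,1)$ so small that $(1+\alpha)^m(e^{-cm}+e^{-m/2})\to0$, with $c$ from Lemma 7.

Both $h$ and $hf$ are trigonometric polynomials in $7ms$, with coefficients of absolute sum at most $2^m$. Their constant terms are $0$ and $\alpha/2$. Using (A.9) with $P=1$, and $|h|\le h+2$, we get
$$\mathbb E[hf]=\alpha/2+o(1),\qquad\mathbb E|h|\le2+o(1).\tag{A.10}$$
The projection of $h$ onto polynomials of degree at most $4D$ is invariant. By (A.9) its norm is at most $2^me^{-m^2}$. Applying Lemma 7 to the remainder gives
$$\|\Pi_{\epsilon D}h\|_2=o(1).\tag{A.11}$$

**Step 3: Exact orthogonality and bounded columns.** Put $\epsilon'=\epsilon/8$, and fix $\ell$ with $\mathbb P(|G_e|>\ell)\le\epsilon'/2$. Let $\mathcal B=\{e:|G_e|>\ell\}$. Let $\mathcal G$ be the event that $|\mathcal B|\le\epsilon'D$ and that the part of $G$ on $\mathcal B$ has all column norms at most $\kappa\sqrt m$.

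By Chernoff's bound and (F4), $\mathbb P(\mathcal G^c)\le2e^{-m}$. On $\mathcal G$, all columns of $G$ have norm at most $C_0\sqrt m$, where $C_0=\kappa+2\ell$.

Let $\mathcal V$ be the closed span of the functions $\mathbf 1_{\mathcal G}\varphi$, where $\varphi\in L^2$ depends on at most $\epsilon'D$ coordinates. We show that $h$ is nearly orthogonal to $\mathcal V$.

In the $L^2$ space of one coordinate, let $\iota$ be the normalized indicator of $[-\ell,\ell]$. Let $Q$ and $Q'$ project onto $1^\perp$ and $\iota^\perp$. Since $\|Q\iota\|^2\le\epsilon'/2$, we have $Q\preceq2Q'+\epsilon'(I-Q')$, and so
$$I+Q\preceq3Q'+(1+\epsilon')(I-Q').\tag{A.12}$$

Split $\mathbf 1_{\mathcal G}\varphi$ according to the value of $\mathcal B$. Each piece is a function of at most $2\epsilon'D$ coordinates, multiplied by $\iota$ in every other coordinate. Thus $\mathcal V$ lies in the spectral subspace where $\sum_eQ'_e\le2\epsilon'D$. Taking tensor powers of (A.12), every unit vector $\varphi\in\mathcal V$ has Hermite coefficients satisfying
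$$\sum_\nu2^{|\operatorname{supp}\nu|}|\varphi_\nu|^2\le3^{2\epsilon'D}(1+\epsilon')^D\le e^{\epsilon D/2}.$$
It follows that $\|(I-\Pi_{\epsilon D})\varphi\|_2^2\le e^{\epsilon D/2}2^{-\epsilon D}\le e^{-\epsilon D/10}$. With (A.11), uniformly over such $\varphi$,
$$|\mathbb E[h\varphi]|\le o(1)+2^me^{-\epsilon D/20}=o(1).$$

Define $h'=\mathbf 1_{\mathcal G}h-\operatorname{Proj}_{\mathcal V}(\mathbf 1_{\mathcal G}h)$. Every element of $\mathcal V$ vanishes off $\mathcal G$. So $h'$ vanishes off $\mathcal G$, and
$$\Pi_{\epsilon'D}h'=0,\qquad\|h'\|_2\le(1+\alpha)^m,\qquad\|h'-h\|_2=o(1).$$
In particular $\mathbb Eh'=0$, (A.10) holds for $h'$, and $\mathbb E|h'|\ge\mathbb E[h'f]\ge\alpha/3$.

**Step 4: The two ensembles.** Let $P_\pm$ have densities $2(h')_\pm/\mathbb E|h'|$ relative to Gaussian measure.

Both are supported on $\mathcal G$. By Cauchy–Schwarz and (F4), $P_\pm(\|G\|>C_0\sqrt m)\le C(1+\alpha)^me^{-m/2}=o(1)$. This is property 1.

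Property 2 holds because $\mathbb E_+f-\mathbb E_-f=2\,\mathbb E[h'f]/\mathbb E|h'|\ge\alpha/2-o(1)$.

For property 3, let $\Omega$ be the revealed set. The total variation distance is
$$\frac{\mathbb E_\Omega\|\mathbb E[h'\mid G_\Omega]\|_1}{\mathbb E|h'|}\le\frac3\alpha\Big(\sum_\nu p^{|\operatorname{supp}\nu|}|h'_\nu|^2\Big)^{1/2}\le\frac3\alpha\,2^mp^{\epsilon'D/2}.\qquad\square$$

### A.8 Proof of Theorem 9

Put $b=(C_0+1)\sqrt m$ and $\Gamma=2C_0+1$. For $G\sim P_\pm$, form the $4m\times4m$ block
$$Y=\frac1{\Gamma\sqrt m}\begin{pmatrix}bI&G\\G^\top&bI\end{pmatrix}.$$
Its columns have norm at most one almost surely. Let $X$ consist of $\lfloor\gamma n/(4m)\rfloor$ independent such blocks along the diagonal, padded with zeros. This defines two priors on $\mathcal X_{d,n}$.

**The observations are close.** Each coordinate of $G$ appears four times in $Y$, so it is revealed with probability $p=1-r^4$. Take $m=\lceil C(r)\sqrt{\log n}\,\rceil$ with $C(r)$ large. By property 3, the distance for one block is at most $n^{-2}$. The two laws of the full observation are therefore within $1/n$ in total variation.

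**The spectra are far apart.** The eigenvalues of $Y$ are $(b\pm s_i)/(\Gamma\sqrt m)$, each twice. The function
$$t(\lambda)=\cos\Big(7m\big(\Gamma\sqrt{m\max(\lambda,\Gamma^{-2})}-b\big)\Big)$$
is bounded by one and is $Cm^{3/2}$-Lipschitz. When $\|G\|\le C_0\sqrt m$, all eigenvalues of $Y$ are at least $1/\Gamma$, and $\frac1{4m}\operatorname{tr}t(Y^\top Y)=f(G)$.

Let $\Theta=\frac1n\sum_it(\lambda_i^*)$. By properties 1 and 2, its means under the two priors differ by at least $\gamma\alpha/5$ for large $n$. By independence of the blocks, its variance under either prior is at most $4m/n$.

Given any estimator, put $\hat\Theta=\frac1n\sum_it(\hat\lambda_i)$. Suppose $\mathbb E|\hat\Theta-\Theta|\le\gamma\alpha/200$ for every $X$. Comparing $\hat\Theta$ with the midpoint of the two means would then identify either prior with error probability at most $1/10+o(1)$. This contradicts the total variation bound.

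Finally, $|\hat\Theta-\Theta|\le Cm^{3/2}\cdot\frac1n\sum_i|\hat\lambda_i-\lambda_i^*|$. We conclude that
$$R_{d,n}(r)\ge c\gamma m^{-3/2}\ge c(r,\gamma)(\log n)^{-3/4}.\qquad\square$$
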